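\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\widehat{\mathrm{KL}}}
\newcommand{\hS}{\widehat{\mathcal{S}}}
\newcommand{\Hn}{\mathcal{H}_0^{\gamma}}
\newcommand{\XA}{\widetilde{X}^A}
\newcommand{\At}{\widetilde{A}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mXA}{\widetilde{\mathbf{X}}^A}
\newcommand{\mAt}{\widetilde{\mathbf{A}}}
\newcommand{\ind}{\perp\!\!\!\perp}

\title{One Sieve for Every Grain:\\ A Short Proof of Robust FDR Control\\ for Model-X Split Knockoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

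\begin{document}
\maketitle

\begin{abstract}
A guarantee on the False Discovery Rate (FDR) in random designs has to survive errors in the covariate distribution. Cao, Lin, Sun and Yao recently gave such a guarantee for Model-X Split Knockoffs. It rests on the leave-one-out technique of Barber, Cand\`es and Samworth, which computes conditional sign odds, introduces one threshold per feature, and compares these thresholds in pairs. We give a shorter proof that uses one auxiliary threshold and no conditional odds. The key observation is that when the sign of a selected statistic is reversed, its index lies in a short list computed from the new statistics alone. One change of variables then finishes the proof. The argument treats both selectors at once, allows ties and unequal supports, and yields a stronger inequality in which each false discovery is weighted by a likelihood ratio. We state explicitly the null condition on the response, and show that a model for its conditional mean alone would not suffice.
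\end{abstract}

\section{Introduction}

Variable selection asks which of many candidate features affect a response, and its findings are useful only if few of them are spurious. The False Discovery Rate (FDR) of \citet{bh} makes this requirement precise. The Knockoff filter of \citet{bc} controls the FDR in fixed-design linear models by comparing each feature with a synthetic copy. Its original analysis applies optional stopping to a supermartingale built from the signs of the null statistics.

Two extensions concern us here. The Model-X Knockoffs of \citet{cfjl} handle random designs with a known distribution. The Split Knockoffs of \citet{csy} handle \emph{transformational sparsity}, where the sparse object is a linear image of the parameter. Recently, \citet{clsy} combined the two into Model-X Split Knockoffs. Their main theorem allows the design distribution to be misspecified: the nulls whose sample Kullback--Leibler divergence $\KL_j$ is at most $\epsilon$ contribute at most $qe^\epsilon$ to the FDR, where $q$ is the nominal level.

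Under misspecification, however, the null signs need be neither fair nor independent, and the supermartingale is lost. \citet{clsy} therefore turn to the leave-one-out technique of \citet{bcs}. This is the simplest earlier route to such bounds that we know of, and it remains the one invoked in recent work \citep[Lemma~1]{zhang}. It conditions on different information for each feature, and must then reconcile the different thresholds that result.

This paper replaces that technique with two short observations.
\begin{itemize}
\item Reverse the sign of a selected statistic $W_j$. From the new vector alone, without being told $j$, one can write down a list that contains $j$. For the Knockoff+ selector, the list is at most $q$ times as long as the original selection.
\item For a null $j$, the weight $e^{-\KL_j}$ is the likelihood ratio that undoes this reversal inside an expectation.
\end{itemize}
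By the first, a discovery's share of the selection is at most $q$ times its share of the list. By the second, the expected weighted shares of all the nulls can be bounded using one and the same list, whose shares sum to at most one. This proves the theorem with its original constants, for both selectors and all flip-sign statistics. No result from the knockoff literature is used.

Several ideas here have precedents. Swapping one feature at a time, and measuring the cost by $\KL_j$, are due to \citet{bcs}. Replacing a cutoff by a proxy that agrees with it on the rejection event is a familiar device for the Benjamini--Hochberg procedure and in conformal selection \citep{fz,jc,lr}. Closest in spirit are two papers on the \emph{boundary} FDR of other selection rules. \citet{soloff} combines a sign flip with a deterministic bound, and \citet{xw} recover the flipped index exactly from the flipped sequence. Both obtain odds-weighted bounds for independent statistics. Our list is an FDR counterpart of that recovery step. \citet{zhang} refines the leave-one-out bound in another way, by averaging conditional odds over the negative statistics. Our contribution is the explicit list, and the resulting direct proof of the robust theorem.

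Section~\ref{sec:method} recalls the method and constructs the list, and Section~\ref{sec:fdr} states the theorem. The entire proof consists of Proposition~\ref{prop:list} and Supplementary Section~\ref{sec:proof}. Supplementary Section~\ref{sec:mean} concerns the null condition.

\section{Methodology}
\label{sec:method}

We observe $n$ independent copies of $(X,Y)$, where $X\in\R^p$ is a row vector, and stack them into $(\mX,\mY)$. The response is modeled through the index $X\beta^*$. For a known $D\in\R^{m\times p}$, the target is $\gamma^*=D\beta^*$, with null set $\Hn=\{j:\gamma_j^*=0\}$.

Let $P_X^*$ be the true density of $X$ and $P_X$ a working density, with respect to a common measure such as Lebesgue or counting measure. The working density is fixed. If it is estimated from independent data, we condition on those data.

\subsection{Auxiliary Design and Split Knockoff Copies}

For each row $X$, independently, the method draws an auxiliary design $A\in\R^m$ and a copy $\At\in\R^m$ from a fixed kernel $K(\cdot\mid X)$. It then sets $\XA=X-AD$, so that
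\begin{equation}
\label{eq:split}
X\beta^*=\XA\beta^*+A\gamma^*.
\end{equation}
Write $\omega=(\mXA,\mA,\mAt,\mY)$ for the stacked data, and $\sigma_j$ for the map that exchanges the $j$-th columns of $\mA$ and $\mAt$. We use two conditions.
\begin{itemize}
\item \emph{Exchangeability.} If $X\sim P_X$ and $(A,\At)\sim K(\cdot\mid X)$, then exchanging $A_j$ and $\At_j$ preserves the law of $(\XA,A,\At)$, for every $j$.
\item \emph{Null condition.} For each $j\in\Hn$, the conditional law of $\mY$ given $(\mXA,\mA,\mAt)$ has a version that is unchanged by $\sigma_j$.
\end{itemize}

The second condition is what makes $\gamma_j^*=0$ a null hypothesis in the Model-X sense. It holds whenever the law of $Y$ given $(X,A,\At)$ depends only on $X\beta^*$, because the right side of \eqref{eq:split} involves neither $A_j$ nor $\At_j$ for null $j$. With $(A,\At)$ drawn without looking at $Y$, this covers logistic regression, the Bradley--Terry model, and regression with independent additive noise. More generally, it follows from the usual definition of a null, $Y\ind A_j\mid(\XA,A_{-j})$, together with the requirement $\At\ind Y\mid(\XA,A)$ of \citet{clsy}.

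\begin{remark}
\citet{clsy} display their model as $\E(Y\mid X)=f(X\beta^*)$. For binary responses this determines the conditional law. For general responses it must be read as a statement about that law, as above. With a restriction on the mean alone the theorem is false; see Supplementary Section~\ref{sec:mean}.
\end{remark}

\subsection{$W$-statistics and Selectors}

Let $W=W(\omega)\in\R^m$ be any measurable statistic with the \emph{flip-sign} property
\begin{equation}
\label{eq:flip}
W(\sigma_j\omega)=W(\omega)^{(j)},\qquad j=1,\dots,m,
\end{equation}
where $w^{(j)}$ is $w$ with its $j$-th entry negated. For $w\in\R^m$ and $t>0$, put
\[
R_t(w)=|\{i:w_i\ge t\}|,\quad N_t(w)=|\{i:w_i\le -t\}|,\quad
\mathcal{W}(w)=\{|w_1|,\dots,|w_m|\}\setminus\{0\}.
\]
Fix $q>0$. Take $c=0$ for the Model-X Split Knockoff and $c=1$ for the Model-X Split Knockoff+. With $\min\emptyset=+\infty$, the threshold is
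\begin{equation}
\label{eq:T}
T(w)=\min\bigl\{t\in\mathcal{W}(w):\ c+N_t(w)\le q\,(R_t(w)\vee1)\bigr\},
\end{equation}
and the selection is $\hS(w)=\{i:w_i\ge T(w)\}$. The corresponding error rates have the denominator
\[
d(w)=|\hS(w)|+q^{-1}\ \text{ if } c=0,\qquad d(w)=|\hS(w)|\vee1\ \text{ if } c=1.
\]
We omit the argument when it is $W$.

\subsection{Construction of the List}

Reversing a selected statistic moves one unit from $R_t$ to $N_t$. To find the original threshold again, we move that unit back. Define the \emph{shifted threshold} and its \emph{list} by
\begin{align}
\tau(w)&=\min\bigl\{t\in\mathcal{W}(w):\ c+N_t(w)-1\le q\,(R_t(w)+1)\bigr\},\label{eq:tau}\\
\mathcal{C}(w)&=\{i:w_i\le-\tau(w)\}.\nonumber
\end{align}

\begin{proposition}
\label{prop:list}
If $j\in\hS(w)$, then $j\in\mathcal{C}(w^{(j)})$ and $|\mathcal{C}(w^{(j)})|\le q\,d(w)$.
\end{proposition}

\begin{proof}
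We have $\mathcal{W}(w^{(j)})=\mathcal{W}(w)$. For $0<t\le T(w)\le w_j$,
\[
N_t(w^{(j)})-1=N_t(w),\qquad R_t(w^{(j)})+1=R_t(w)\ge1 .
\]
So for these $t$, the inequality in \eqref{eq:tau} at $w^{(j)}$ is the inequality in \eqref{eq:T} at $w$, and hence $\tau(w^{(j)})=T(w)$. The list $\mathcal{C}(w^{(j)})$ therefore contains $j$ and has $1+N_{T(w)}(w)$ elements. By \eqref{eq:T}, this number is at most $1-c+q|\hS(w)|=q\,d(w)$.
\end{proof}

For example, take $c=1$, $q=1/2$ and $w=(7,6,-5,4,3,-2,-1)$. Then $T(w)=3$ and four indices are selected. After the second sign is reversed, the shifted threshold is again $3$ and the list is $\{2,3\}$.

Let $\pi_j(w)=\one\{j\in\mathcal{C}(w)\}/(|\mathcal{C}(w)|\vee1)$ be the share of $j$ in the list. Proposition~\ref{prop:list} and this definition give, for every $w$,
\begin{equation}
\label{eq:share}
\frac{\one\{j\in\hS(w)\}}{d(w)}\le q\,\pi_j(w^{(j)}),\qquad \sum_{j=1}^m\pi_j(w)\le1 .
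\end{equation}

\subsection{Connections with the Leave-One-Out Technique}

The argument of \citet{bcs} has four steps.
\begin{enumerate}
\item It computes the conditional odds of the two orderings of a null feature and its copy, given the remaining data.
\item It converts these odds into an inequality for the sign of $W_j$ given $(|W_j|,W_{-j})$.
\item To apply that inequality, it replaces $T$ in the $j$-th term by the threshold $T_j$ computed with $|W_j|$ in place of $W_j$.
\item Since every term now has its own denominator, it proves a separate lemma: $T_j=T_k$ whenever $W_j,W_k\le-\min(T_j,T_k)$. This lemma is used to rewrite and bound the sum.
\end{enumerate}
Proposition~\ref{prop:list} replaces the last two steps. The threshold $\tau$ does not depend on $j$, so there are no pairs to compare, and the sum in \eqref{eq:share} is bounded by definition. The first two steps are replaced by the single unconditional change of variables \eqref{eq:change} below. It also dispenses with the assumption of common supports, which \citet{bcs} make for convenience.

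\section{FDR Control of Model-X Split Knockoff}
\label{sec:fdr}

We now state the guarantee. Let $D_j$ be the $j$-th row of $D$. The $i$-th covariate vector is recovered from $\omega$ as $\mX_i=\mXA_i+\mA_iD$. The same formula applied to $\sigma_j\omega$ gives $\mX_i^{j}=\mX_i+(\mAt_{ij}-\mA_{ij})D_j$. The sample divergence of \citet{clsy} is
\begin{equation}
\label{eq:KL}
\KL_j=\sum_{i=1}^n\log\frac{P_X^*(\mX_i)\,P_X(\mX_i^{j})}{P_X(\mX_i)\,P_X^*(\mX_i^{j})}.
\end{equation}
We set $\KL_j=+\infty$ if any density in \eqref{eq:KL} vanishes. This agrees almost surely with the formula wherever the formula has a value, as noted at the end of Supplementary Section~\ref{sec:proof}.

\begin{theorem}
\label{thm:main}
Assume exchangeability under $P_X$, the null condition, and \eqref{eq:flip}. Let the data be generated with $X\sim P_X^*$. Then, for every $q>0$ and both selectors,
\begin{equation}
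\label{eq:weighted}
\E\Biggl(\frac1d\sum_{j\in\hS\cap\Hn}e^{-\KL_j}\Biggr)\le q .
\end{equation}
Consequently, with $M=\max_{j\in\Hn}\KL_j$, the following statements hold.
\begin{enumerate}
\item The Model-X Split Knockoff satisfies
\begin{gather*}
\E\left(\frac{|\{j\in\hS\cap\Hn:\KL_j\le\epsilon\}|}{|\hS|+q^{-1}}\right)\le qe^\epsilon\quad\text{for all }\epsilon\ge0,\\
\mathrm{mFDR}=\E\left(\frac{|\hS\cap\Hn|}{|\hS|+q^{-1}}\right)\le\min_{\epsilon\ge0}\bigl\{qe^\epsilon+\Prob(M>\epsilon)\bigr\}.
\end{gather*}
\item The Model-X Split Knockoff+ satisfies
\begin{gather*}
\E\left(\frac{|\{j\in\hS\cap\Hn:\KL_j\le\epsilon\}|}{|\hS|\vee1}\right)\le qe^\epsilon\quad\text{for all }\epsilon\ge0,\\
\mathrm{FDR}=\E\left(\frac{|\hS\cap\Hn|}{|\hS|\vee1}\right)\le\min_{\epsilon\ge0}\bigl\{qe^\epsilon+\Prob(M>\epsilon)\bigr\}.
\end{gather*}
\end{enumerate}
\end{theorem}

Items 1 and 2 are Theorem~3.1 of \citet{clsy}, and \eqref{eq:weighted} gives them for all $\epsilon$ at once. The proof is in Supplementary Section~\ref{sec:proof}. Two examples show how the argument specializes and what the weighted form adds.

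\medskip
\noindent\textbf{Exact FDR Control Example: Known Design Distribution.}
When $P_X=P_X^*$, the vectors $W^{(j)}$ and $W$ have the same law for each null $j$. Given \eqref{eq:share}, the proof is then one line:
\[
\E\frac{|\hS\cap\Hn|}{d}\le q\sum_{j\in\Hn}\E\,\pi_j(W^{(j)})=q\,\E\sum_{j\in\Hn}\pi_j(W)\le q .
\]
Only the sign symmetry of $W$ is used, so this line also replaces the optional stopping argument for the original Knockoff filter.

\medskip
\noindent\textbf{Robust FDR Control Example: A Smaller Remainder.}
Suppose $\Hn\ne\emptyset$, and let $F=|\hS\cap\Hn|/d\in[0,1]$. By \eqref{eq:weighted}, $\E(Fe^{-M})\le q$. Since $F\le Fu+(1-u)_+$ for all $u\ge0$, the choice $u=e^{\epsilon-M}$ gives
\[
\E F\le qe^\epsilon+\E\bigl(1-e^{\epsilon-M}\bigr)_+ .
\]
The last term is at most $\Prob(M>\epsilon)$, and is strictly smaller if $\Prob(\epsilon<M<\infty)>0$. Taking $\epsilon=0$ shows that the error rate exceeds $q$ by at most $\E\min(M_+,1)$.

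\section{Conclusion}

Robust FDR control for Model-X Split Knockoffs follows from one shifted threshold and one change of variables. The same two steps give the stronger weighted bound \eqref{eq:weighted}. Taking $D=I_p$ and $A=X$, they apply equally to ordinary Model-X Knockoffs built from a working distribution.

\appendix
\section*{Supplementary Material}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Fix $j\in\Hn$. Let $Q$ be the law of $\omega$ when the rows of $\mX$ are drawn from $P_X$, keeping the kernel $K$ and the conditional law of $\mY$ given by the null condition. Under $Q$, both the law of the design and that conditional law are unchanged by $\sigma_j$. Hence $Q$ is invariant under $\sigma_j$.

Let $G=\{P_X(\mX_i)>0\text{ for all }i\}$. Put $L=\prod_iP_X^*(\mX_i)/P_X(\mX_i)$ on $G$, and $L=0$ elsewhere. Only the law of $\mX$ was changed, so $L\,\mathrm{d}Q$ is the true law restricted to $G$. By \eqref{eq:KL}, the weight $e^{-\KL_j}$ vanishes outside $G$, and it equals $(L\circ\sigma_j)/L$ wherever it is nonzero. Therefore, for every measurable $h\ge0$,
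\begin{equation}
\label{eq:change}
\E\bigl[e^{-\KL_j}\,(h\circ\sigma_j)\bigr]\le\E_Q\bigl[(Lh)\circ\sigma_j\bigr]=\E_Q[Lh]\le\E\,h .
\end{equation}

Take $h=\pi_j(W)$, so that $h\circ\sigma_j=\pi_j(W^{(j)})$ by \eqref{eq:flip}. Summing over the nulls and using \eqref{eq:share}, we obtain
\[
\E\sum_{j\in\Hn}e^{-\KL_j}\frac{\one\{j\in\hS\}}{d}
\le q\sum_{j\in\Hn}\E\bigl[e^{-\KL_j}\pi_j(W^{(j)})\bigr]
\le q\,\E\sum_{j\in\Hn}\pi_j(W)\le q .
\]
This is \eqref{eq:weighted}. The first bound in each item follows from $\one\{\KL_j\le\epsilon\}\le e^\epsilon e^{-\KL_j}$. For the second, the ratio $|\hS\cap\Hn|/d$ equals the ratio in the first bound when $M\le\epsilon$, and is at most one otherwise. \qed

\begin{remark}
The convention after \eqref{eq:KL} loses nothing. Where the formula has a value in $[-\infty,\infty]$, the two can differ only if a numerator vanishes and no denominator does. Then either some $P_X^*(\mX_i)=0$, which has probability zero, or $\omega\in G$ and $\sigma_j\omega\notin G$. The latter event is $Q$-null, since $Q(G)=1$ and $Q$ is invariant. As it lies in $G$, it is also null under the true law.
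\end{remark}

\section{A Conditional Mean Model Is Not Enough}
\label{sec:mean}

Take $n=p=m=5$, $D=I_5$ and $q=0.2$. Let $P_X=P_X^*$ be uniform on $\{0,1\}^5$, let $A=X$, and let $\At$ be an independent copy of $X$. Set $Y=\xi\sum_{j=1}^5 2^{j-1}X_j$, where $\xi$ is an independent fair sign.

Then $\E(Y\mid X)=0=X\beta^*$ with $\beta^*=0$, so every index lies in $\Hn$. Exchangeability holds, $\At\ind Y\mid(\XA,A)$, and every $\KL_j$ is zero. However, the $j$-th binary digit $b_j(Y)$ of $|Y|$ equals $X_j$. The statistics
\[
W_j=\sum_{i=1}^5\Bigl(|\mAt_{ij}-b_j(\mY_i)|-|\mA_{ij}-b_j(\mY_i)|\Bigr)
\]
satisfy \eqref{eq:flip} and are independent $\mathrm{Binomial}(5,1/2)$ variables. With probability $(31/32)^5>0.85$ they are all positive, and then both selectors choose all five indices. Thus $\mathrm{FDR}>0.85$ and $\mathrm{mFDR}>0.42$, and both exceed $q$. The null condition in Theorem~\ref{thm:main} therefore cannot be replaced by a restriction on the conditional mean.

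\end{document}
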